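\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}

\title{Convolution-Preconditioned Conjugate Gradient Method\\ for Very Tall Linear Statistical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sequential Preconditioned Conjugate Gradient method (SPCG) spends $Nd\log_2N$ operations on a random transform of an $N\times d$ feature matrix. With high probability, it then approaches ordinary least-squares (OLS) accuracy by a factor $1/4$ per iteration. We show that when $\log N\ge C\log^2d\,\log\log d$, a deterministic initialization of no greater order gives any prescribed factor $\theta>0$, with an operation count independent of $\theta$. A further polylogarithmic factor gives $\theta=0$: for all $N$ and $d$, the OLS estimator can be computed exactly in $Nd(\log d)^{O(1)}+d^{O(\log d)}$ operations. For polynomially many rows, $O_\gamma(Nd^{1+\gamma})$ operations suffice once $N\ge d^{\,C\gamma^{-1}\log(2/\gamma)}$. The preconditioner is read off from convolutions on an abelian group, into which the data are packed with constant density. The results are asymptotic and concern exact arithmetic.
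\end{abstract}

\section{Introduction}\label{sec:intro}
We study the linear statistical model
\begin{equation}\label{eq:model}
Y=X\beta+\zeta,
\end{equation}
in which $X\in\R^{N\times d}$ has rank $d\ll N$, and the noise $\zeta$ has mean zero and covariance $\sigma^2I_N$. With the Hessian $H=X^\top X$, the OLS estimator and its prediction error are
\begin{equation}\label{eq:ols}
\hat\beta=H^{-1}X^\top Y,\qquad \delta_{\rm OLS}=\E\|X(\hat\beta-\beta)\|.
\end{equation}
Forming $H$ in the usual way takes $O(Nd^2)$ operations. Sketch-and-Precondition and Iterative Sketching methods \cite{blendenpik,ihs} replace it by a random approximation $\widehat H$ and remove the resulting error by iteration. Iterative Double Sketching \cite{ids} and the sequential methods of \cite{slse,spcg} also move the early iterations to sketched problems. The main theorem of Chen, Xie, Yang and Zheng \cite[Theorem 3.2]{spcg} states that, with probability at least $1-2\delta$, SPCG satisfies
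\begin{equation}\label{eq:source}
\E\|X(\beta_T-\beta)\|\le\theta^T\E\|X(\beta_0-\beta)\|
+\Big[1+\theta^s\Big(1+\tfrac53C_{\rm sk}\Big)\Big]\delta_{\rm OLS},
\qquad\theta=\tfrac14 .
\end{equation}
Here $s$ of the $T$ iterations use the full data, and $C_{\rm sk}$ is the largest ratio of the error of a sketched estimator to $\delta_{\rm OLS}$. The initialization costs $Nd\log_2N$ operations.

The best dependence on the accuracy $\varepsilon$ that we know among such solvers is due to Derezi\'nski \cite{svrn}. His Stochastic Variance-Reduced Newton method (SVRN) costs
\[
O\Big(Nd\log N+d^3\log d+Nd\,\frac{\log(1/\varepsilon)}{\log(N/d)}\Big).
\]
All of these methods are randomized, and their cost per entry of $X$ grows with $\log(1/\varepsilon)$. Fast matrix multiplication avoids both features at the price of a power of $d$. The bound $\omega\le9/4$ \cite{openai} gives $Nd^{5/4+o(1)}$ operations. For $N=d^a$, the exponent $\omega(1,a,1)$ of the $d\times N\times d$ product is at most $a+1+O(1/\log a)$, by the classical approach of Lotti and Romani \cite{lotti}. This gives $O_\gamma(Nd^{1+\gamma})$ operations when $N\ge d^{\exp(C/\gamma)}$. Bounds on exponents hide factors $d^{o(1)}$, so they do not give a polylogarithmic cost per entry.

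We propose the Convolution-Preconditioned Conjugate Gradient method (CPCG). Like SPCG, it builds a fixed preconditioner from a fast transform of the data and then runs preconditioned conjugate gradients (PCG). Instead of subsampling the transformed rows, it places the entries of $X$ in a finite abelian group so that every entry of $H$ can be read from a convolution. For very tall problems this improves \eqref{eq:source} in three ways, without increasing the order of the initialization cost:
\begin{itemize}
\item the factor $1/4$ becomes an arbitrary $\theta>0$;
\item the constant $C_{\rm sk}$ disappears;
\item the failure probability is zero.
\end{itemize}
A variant computes $H$ and $\hat\beta$ exactly, within a factor $(\log d)^{O(1)}$ of the cost of reading $X$.

Several ingredients come from algebraic complexity. Embedding matrix products in group convolutions is due to Cohn, Umans and their coauthors \cite{cu,cksu}. Suppressing unwanted products by powers of a small parameter, and later removing the parameter, goes back to Bini and coauthors \cite{bini}. The two-interval pattern in our construction generalizes a tensor used by Strassen \cite{strassen}. The quadratic penalty by which we identify blocks is, as we recall it, the separation device of \cite{openai}. We prove the form we need and do not claim it as new. Our contribution is to combine many nearly balanced two-interval patterns with an equal-size grouping of lattice points (Lemma~\ref{lem:stars}). This gives constant packing density in a group of quasi-polynomial size, to which the fast Fourier transform (FFT) applies directly.

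Section~\ref{sec:method} describes CPCG, and Section~\ref{sec:conv} states its convergence and complexity. Section~\ref{sec:compare} compares it with existing solvers and records its limitations. Section~\ref{sec:conclusion} concludes.

\section{The CPCG method}\label{sec:method}
\subsection{Notations and preliminaries}
We write $[n]=\{0,\ldots,n-1\}$ and $\Z_q=\Z/q\Z$. Vector norms are Euclidean, matrix norms are spectral unless marked otherwise, and $\kappa(X)$ is the condition number of $X$. Expectations in the main text are over $\zeta$, and logarithms are natural. The letter $C$ denotes absolute constants that may differ between statements. We assume $d\ge16$, since otherwise the normal equations already cost $O(Nd)$. Arithmetic operations have unit cost, and the roots of unity used by the FFT are available as constants. No rounding or digit extraction is applied to the data.

The following object takes the place of a subspace embedding.

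\begin{definition}[Layout]\label{def:layout}
Let $G$ be a finite product of cyclic groups. Consider maps $\phi,\psi:[n]\times[d]\to G$, pairwise disjoint sets $\Omega_{jk}\subset G$ for $j,k\in[d]$ with union $\Omega$, and weights
\[
w_1,w_2:[n]\times[d]\to\Z,\qquad w_3:\Omega\to\Z
\]
of absolute value at most $D$. A quadruple $(i,j,i',k)$ is a \emph{hit} if $g=\psi(i',k)-\phi(i,j)$ belongs to $\Omega$. Its weight is $W=w_1(i,j)+w_2(i',k)+w_3(g)$. These data form an \emph{$(n,d)$-layout of degree $D$} in $G$ if
\begin{itemize}
\item[(L1)] every quadruple $(i,j,i,k)$ is a hit, with $g\in\Omega_{jk}$ and $W=0$;
\item[(L2)] every hit with $i\ne i'$ has $W\ge1$.
\end{itemize}
\end{definition}

A layout of degree zero has no hits between different rows. An example is $G=\Z_n\times\Z_d^2$ with $\phi(i,j)=(i,-j,0)$, $\psi(i,k)=(i,0,k)$ and $\Omega_{jk}=\{(0,j,k)\}$. It has $|G|=nd^2$, which corresponds to the usual cost of forming $H$. Our aim is $|G|=O(nd)$ with $n$ as small as possible.

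\begin{lemma}[FFT; see \cite{bluestein}]\label{lem:fft}
Let $G$ be a finite product of cyclic groups and let $F_1,F_2:G\to\R$. All the values $(F_1\star F_2)(g)=\sum_{g'\in G}F_1(g')F_2(g'+g)$ can be computed in $O(|G|\log|G|)$ operations.
\end{lemma}

\subsection{The framework}
CPCG has two stages, shown in Algorithm~\ref{alg}. Stage I splits $X$ into batches of $n$ rows and writes each batch into two arrays indexed by $G$. By (L1), the products of two entries from the same row appear in their convolution at positions that identify the two columns. By (L2), every other product at those positions is multiplied by a positive power of a small parameter $t$. Stage II runs PCG on the normal equations, stopping early if the residual vanishes. The preconditioner will be accurate enough that no sketched subproblems are needed.

\begin{algorithm}[ht]
\caption{The CPCG Algorithm}\label{alg}
\begin{algorithmic}[1]
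\State \textbf{Input:} $X$, $Y$, an $(n,d)$-layout in $G$, $t\in(0,1]$, $\beta_0$, and $T$.
\Statex \textsc{Stage I}
\State Split $X$ into batches of $n$ rows, padding the last with zeros. Set $\Gamma\gets0\in\R^G$.
\For{each batch $Z\in\R^{n\times d}$}
\State $F_1(g)\gets\sum_{\phi(i,j)=g}t^{w_1(i,j)}Z_{ij}$ and $F_2(g)\gets\sum_{\psi(i,k)=g}t^{w_2(i,k)}Z_{ik}$ for $g\in G$
\State $\Gamma\gets\Gamma+F_1\star F_2$
\EndFor
\State $\widetilde H_{jk}\gets\sum_{g\in\Omega_{jk}}t^{w_3(g)}\Gamma(g)$ for $j,k\in[d]$
\State Form $\widehat H=(\widetilde H+\widetilde H^\top)/2$ and factorize it.
\Statex \textsc{Stage II}
\State Run $T$ iterations of PCG on $X^\top Xu=X^\top Y$ from $\beta_0$, with preconditioner $\widehat H$.
\State \textbf{Output:} the last iterate $\beta_T$.
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis of CPCG}\label{sec:conv}
All proofs are in Appendix~\ref{app}. The first theorem supplies the layouts. They depend on $d$ and a parameter $h$, but not on the data.

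\begin{theorem}\label{thm:layout}
For every integer $1\le h\le\lceil\log d\rceil$ there are $n$, $G$ and an $(n,d)$-layout in $G$ of degree at most $(\log d)^C$ such that
\[
nd\le|G|\le C\,nd^{1+2/h},\qquad \log|G|\le C\,h\log d\,\log\log d .
\]
The layout can be constructed deterministically in $|G|^{O(1)}$ steps.
\end{theorem}

For $h=\lceil\log d\rceil$ the data occupy a constant fraction of the group. This leads to the main theorem.

\begin{theorem}[Global convergence]\label{thm:global}
Suppose that $\log N\ge C\log^2d\,\log\log d$, where $C$ is a sufficiently large absolute constant. Let $\theta\in(0,1)$ and $\bar\kappa\ge\kappa(X)$. Run Algorithm~\ref{alg} with the layout of Theorem~\ref{thm:layout} for $h=\lceil\log d\rceil$ and with $t=\theta/(nd^2\bar\kappa^2)$. Then, for every $Y$, $\beta_0$ and $T\ge1$,
\begin{equation}\label{eq:path}
\|X(\beta_T-\hat\beta)\|\le\theta^T\|X(\beta_0-\hat\beta)\|.
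\end{equation}
In particular, under the model \eqref{eq:model},
\begin{equation}\label{eq:global}
\E\|X(\beta_T-\beta)\|\le\theta^T\E\|X(\beta_0-\beta)\|+(1+\theta^T)\,\delta_{\rm OLS}.
\end{equation}
Stage I, including the construction of the layout, costs
\[
O(Nd\log^2d\,\log\log d)
\]
operations, which is $O(Nd\log N)$. Each iteration costs $O(Nd)$. Neither count depends on $\theta$ or $\bar\kappa$.
\end{theorem}

Thus a single iteration reaches any prescribed accuracy. The weights can also be stored in one more cyclic coordinate instead of being used as exponents. This removes $t$ and $\bar\kappa$ altogether and gives $\theta=0$.

\begin{theorem}[Computational complexity of exact recovery]\label{thm:exact}
With suitable layouts of degree zero, Algorithm~\ref{alg} gives $\widehat H=H$ and $\beta_1=\hat\beta$ for every $X$ of full column rank, every $Y$ and every $\beta_0$. Its total cost, including the construction of the layout, can be made
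\begin{itemize}
\item[(i)] $Nd(\log d)^{O(1)}+d^{O(\log d)}$, for all $N\ge d$;
\item[(ii)] $O_\gamma(Nd^{1+\gamma})$, for any fixed $\gamma\in(0,1]$ and all $N\ge d^{\,C\gamma^{-1}\log(2/\gamma)}$.
\end{itemize}
\end{theorem}

For $N\ge d^{\,C\log d}$, part (i) is optimal up to the factor $(\log d)^{O(1)}$, because $\hat\beta$ depends on all $Nd$ entries of $X$. It also returns the matrix $H$ that determines the exact covariance $\sigma^2H^{-1}$ of $\hat\beta$. Stage I works equally for a product $X^\top X'$ of two different matrices, so part (ii) gives
\[
\omega(1,a,1)\le a+1+O\Big(\frac{\log a}{a}\Big)\qquad(a\to\infty),
\]
in place of the classical error term $O(1/\log a)$. Sharper exponents may well follow from the method of \cite{openai}. They would not by themselves imply part (i) or Theorem~\ref{thm:global}.

\section{Comparison with existing solvers}\label{sec:compare}
Table~\ref{tab} lists the cost of reducing $\|X(\beta_0-\hat\beta)\|$ by a factor $\varepsilon$ in the range of Theorem~\ref{thm:global}. In that range the bound of Theorem~\ref{thm:global} is never of larger order than those of SPCG and SVRN, and the gap grows without limit as $\varepsilon\to0$. For example, take $N=\exp(\log^3d)$ and $\varepsilon=\exp(-d^{1/10})$. The two iterative bounds are then $Nd^{1.1-o(1)}$, whereas both of ours are $Nd(\log d)^{O(1)}$.

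\begin{table}[ht]
\centering
\caption{Operation counts for $\log N\ge C\log^2d\,\log\log d$.}\label{tab}
\begin{tabular}{lll}
\toprule
Method & Operations & Deterministic\\
\midrule
SPCG \cite{spcg} & $O(Nd\log N+Nd\log(1/\varepsilon))$ & no\\
SVRN \cite{svrn} & $O(Nd\log N+Nd\log(1/\varepsilon)/\log N)$ & no\\
Rectangular multiplication \cite{lotti} & $O_\gamma(Nd^{1+\gamma})$ for fixed $\gamma>0$, exact & yes\\
Theorem~\ref{thm:global} & $O(Nd\log^2d\,\log\log d)$ & yes\\
Theorem~\ref{thm:exact}(i) & $Nd(\log d)^{O(1)}$, exact & yes\\
\bottomrule
\end{tabular}
\end{table}

The improvement has three limitations.
\begin{itemize}
\item The nearly linear bounds need $N$ to be quasi-polynomial in $d$, while \eqref{eq:source} needs only about $d\log d$ rows. For polynomial $N$ we obtain only Theorem~\ref{thm:exact}(ii).
\item If randomization is allowed and $\varepsilon\ge N^{-O(1)}$, a sparse sketch \cite{cw} followed by $O(1)$ iterations costs $O(Nd)$ in the range of the table. Our gain in operation count is therefore at higher accuracy, or among deterministic methods.
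\item The constants are far too large for practical sizes, and we report no numerical experiments. The powers of $t$ in Theorem~\ref{thm:global} would also require extra working precision. The layouts of Theorem~\ref{thm:exact} do not rescale the data.
\end{itemize}

\section{Conclusions}\label{sec:conclusion}
For very tall linear models, a fast transform costing no more, in order, than the one used by SPCG gives a deterministic preconditioner with an arbitrary convergence factor. With a polylogarithmic overhead it gives the OLS estimator exactly. We do not know whether a polylogarithmic cost per entry is possible when $N$ is only polynomial in $d$.

\appendix
\section{Proofs of the main results}\label{app}
\subsection{Auxiliary lemmas}

\begin{lemma}[Accuracy and cost of Stage I]\label{lem:stage}
For an $(n,d)$-layout of degree $D$ and $t\in(0,1]$,
\[
\|\widehat H-H\|\le t\,nd\,\|X\|_F^2 .
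\]
If $D=0$, then $\widehat H=H$. If $nd\le|G|$, Stage I costs $O\big((N/n+1)|G|\log|G|+D+d^3\big)$ operations.
\end{lemma}

\begin{proof}
A batch $Z$ contributes to $\widetilde H_{jk}$ the sum of $t^WZ_{ij'}Z_{i'k'}$ over all hits $(i,j',i',k')$ whose difference lies in $\Omega_{jk}$. By (L1) and the disjointness of the sets $\Omega_{jk}$, the hits with $i=i'$ contribute exactly $(Z^\top Z)_{jk}$. Every other hit contributes to one entry only, and has $t^W\le t$ by (L2). The absolute errors of all entries therefore sum to at most
\[
t\Big(\sum_{i,j}|Z_{ij}|\Big)^2\le t\,nd\,\|Z\|_F^2 .
\]
Summing over batches bounds $\|\widetilde H-H\|$, and symmetrization does not increase this norm. If $D=0$, there are no hits with $i\ne i'$.

The powers of $t$ are tabulated in $O(D)$ operations. Each batch costs $O(|G|\log|G|)$ by Lemma~\ref{lem:fft}. Reading off $\widetilde H$ costs $O(|G|)$, and the factorization costs $O(d^3)$.
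\end{proof}

\begin{lemma}[Operations on layouts]\label{lem:ops}
An $(n,d)$-layout of degree $D$ in $G$ yields
\begin{itemize}
\item[(a)] an $(n,d)$-layout of degree zero in $G\times\Z_{3D+1}$;
\item[(b)] an $(n^r,d^r)$-layout of degree $rD$ in $G^r$, for every integer $r\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Use the maps $(\phi,-w_1)$ and $(\psi,w_2)$ and the sets $\{(g,-w_3(g)):g\in\Omega_{jk}\}$. The new hits are the old hits with $W\equiv0\pmod{3D+1}$. Since $0\le W\le3D$, these are exactly the hits with $i=i'$.

(b) Take Cartesian products of the maps and of the sets, and add the weights. A hit in the product is a hit in every factor. Each factor has weight zero if its two row indices agree, and weight at least one otherwise.
\end{proof}

\begin{lemma}[PCG convergence]\label{lem:pcg}
If $0\le\theta<1$ and $(1-\theta)H\preceq\widehat H\preceq(1+\theta)H$, then \eqref{eq:path} holds for all $T\ge1$.
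\end{lemma}

\begin{proof}
The optimality property of PCG \cite[Chapter 5]{nw} states that
\[
\|X(\beta_T-\hat\beta)\|\le\max_x|P(x)|\cdot\|X(\beta_0-\hat\beta)\|
\]
for every polynomial $P$ of degree at most $T$ with $P(0)=1$, where $x$ ranges over the eigenvalues of $\widehat H^{-1}H$. These lie in $[(1+\theta)^{-1},(1-\theta)^{-1}]$. On this interval $P(x)=(1-(1-\theta^2)x)^T$ is at most $\theta^T$ in absolute value.
\end{proof}

The last lemma assigns $d$ lattice points to each of a constant fraction of the points in a box. Among the points differing from it by an allowed vector, each assigned point recognizes its owner by a distance test.

\begin{lemma}[Equal-size groups]\label{lem:stars}
Let $h\ge1$, $m\ge4$ and $1\le p\le m$ be integers. Put $\lambda=1+1/h$ and $b=4m^3$, and suppose that $\lambda^p\ge2^{11}d$. There are sets $\mathcal U_p\subset[hb]^p$ and $\mathcal S_p\subset\{0,\ldots,b\}^p$ and a map $\ell:\mathcal U_p\times[d]\to\Z^p$ such that
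\begin{itemize}
\item[(a)] $|\mathcal U_p|\ge(hb)^p/4$;
\item[(b)] for each $u\in\mathcal U_p$, the $d$ vectors $\ell(u,k)-u$ are distinct elements of $\mathcal S_p$;
\item[(c)] if $z=\ell(u,k)$, $u'\in\Z^p\setminus\{u\}$ and $z-u'\in\mathcal S_p$, then $\|z-\lambda u'\|>\|z-\lambda u\|$.
\end{itemize}
They can be found deterministically in $(hb)^{O(p)}$ steps.
\end{lemma}

\begin{proof}
Let $R=m^2$, and let $V$ be the volume of a ball of radius $R$ in $\R^p$. The unit cubes centered at the lattice points of a ball of radius $R'$ cover the concentric ball of radius $R'-\sqrt p/2$, and lie in the one of radius $R'+\sqrt p/2$. For $R'\ge R/2$ we have $p\sqrt p/(2R')\le m^{-1/2}\le1/2$. The number of lattice points in such a ball is therefore between one half of its volume and twice its volume.

For $u,z\in\Z^p$, write $u\to z$ if $\|z-\lambda u\|\le R$. Since $\lambda\le2$,
\begin{equation}\label{eq:degrees}
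V/2\le\#\{z:u\to z\}\le2V,\qquad \#\{u:u\to z\}\le2V\lambda^{-p}.
\end{equation}
Call $u$ \emph{interior} if all its coordinates lie in $[hR,h(b-R)]$. The interior points make up a fraction at least $(1-2R/b)^p\ge1/2$ of $[hb]^p$. If $u$ is interior and $u\to z$, then
\[
z-u=u/h+(z-\lambda u)\in\{0,\ldots,b\}^p .
\]

Choose a prime $P$ with $(b+1)^p\le P\le2(b+1)^p$. A ball of radius $R/\lambda$ contains a unit cube, so $\lambda^p\le V\le(2R)^p\le P$. Hence the interval $[8d/V,9d/V]$ lies in $(0,1)$ and contains a multiple $\rho$ of $1/P$. Fix an injection $\iota:\{0,\ldots,b\}^p\to\Z_P$, draw $\alpha_0,\alpha_1\in\Z_P$ independently and uniformly, and let
\[
\mathcal S_p=\{x:(\alpha_0+\alpha_1\iota(x))\bmod P<\rho P\}.
\]
The events $\{x\in\mathcal S_p\}$, for $x\in\{0,\ldots,b\}^p$, are pairwise independent and have probability $\rho$.

Fix an interior $u$. Let $A_u$ count the points $z$ with $u\to z$ and $z-u\in\mathcal S_p$. Its mean $\mu$ is at least $4d$ and its variance is at most $\mu$. By Chebyshev's inequality,
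\[
\Pr\{A_u<2d\}\le4/\mu\le1/4 .
\]
Let $B_u$ count the pairs $(z,u')$ such that $z$ is counted by $A_u$, $u'\ne u$, $u'\to z$ and $z-u'\in\mathcal S_p$. The vectors $z-u$ and $z-u'$ are different. By \eqref{eq:degrees}, the mean of $B_u$ is at most
\[
4V^2\lambda^{-p}\rho^2\le324\,d^2\lambda^{-p}\le d/4 ,
\]
so $\Pr\{B_u>d\}\le1/4$. Thus $A_u-B_u\ge d$ with probability at least $1/2$.

Consequently, for some $(\alpha_0,\alpha_1)$ at least half of the interior points satisfy $A_u-B_u\ge d$. Let $\mathcal U_p$ consist of these points, which gives (a). For each of them, at least $d$ points $z$ are counted by $A_u$ and occur in no pair counted by $B_u$. Take $d$ of them as the values $\ell(u,k)$, which gives (b). In the situation of (c), the relation $u'\to z$ fails, so $\|z-\lambda u'\|>R\ge\|z-\lambda u\|$.

Finally, there are at most $P^3$ choices of $(\alpha_0,\alpha_1,\rho)$, and each can be tested in $(hb)^{O(p)}$ steps.
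\end{proof}

\subsection{Proof of Theorem~\ref{thm:layout}}

\paragraph{Parameters.}
Set $\lambda=1+1/h$, $L=\log(2^{11}d)$, and
\[
p_0=\lceil(h+1)L\rceil,\qquad m=2p_0+2\lceil\sqrt{p_0}\,\rceil,\qquad b=4m^3,
\]
\[
q=(2h+1)b,\qquad A=2mq,\qquad G=\Z_q^m\times\Z_{A+q}^{2m}.
\]
Since $\log\lambda\ge1/(h+1)$, we have $\lambda^{p_0}\ge2^{11}d$. For each $p_0\le p\le m$, fix $\mathcal U_p$, $\mathcal S_p$ and $\ell$ as in Lemma~\ref{lem:stars}. By part (b) of that lemma, all coordinates of $\ell(u,k)$ lie in $[(h+1)b]$.

For $E\subset[m]$ with complement $E^c$, let $(x\,|\,x')_E$ be the vector of length $m$ that carries $x$ on the coordinates in $E$ and $x'$ on those in $E^c$, each in increasing order. A \emph{cell} is a triple
\[
c=(E,u,v),\qquad |E|,|E^c|\ge p_0,\quad u\in\mathcal U_{|E|},\quad v\in\mathcal U_{|E^c|}.
\]
We have $m\le3p_0$. By Chebyshev's inequality, a uniformly random $E$ violates the size condition with probability at most $m/(4p_0)\le3/4$. By Lemma~\ref{lem:stars}(a), the number $M$ of cells therefore satisfies
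\begin{equation}\label{eq:cells}
(2hb)^m/64\le M\le(2hb)^m .
\end{equation}
The \emph{tag} of a cell is
\[
\tau(c)=(\tau_1(c),\tau_2(c))=\big(\mathbf 1_E,\,(u\,|\,v)_E\big)\in[q]^{2m},
\]
where $\mathbf 1_E$ is the indicator vector of $E$. The tag determines the cell.

\paragraph{The maps and the sets.}
Index the rows by pairs $i=(c,\xi)$, where $c$ is a cell and $\xi=(\xi_1,\xi_2)\in[A]^m\times[A]^m$. Thus $n=MA^{2m}$. With $\mathbf 1$ the all-ones vector, define the following elements of $G$:
\begin{align*}
\phi(i,j)&=\Big(\big(u\,\big|\,-\mathbf 1-\ell(v,j)\big)_E,\ \xi\Big),\\
\psi(i,k)&=\Big(\big(\ell(u,k)\,\big|\,-\mathbf 1-v\big)_E,\ \xi+\tau(c)\Big).
\end{align*}
Their difference is $\psi(i,k)-\phi(i,j)=(\eta(c,j,k),\tau(c))$, where
\[
\eta(c,j,k)=\big(\ell(u,k)-u\,\big|\,\ell(v,j)-v\big)_E\in\{0,\ldots,b\}^m .
\]
Let $\Omega_{jk}=\{(\eta(c,j,k),\tau(c)):c\text{ a cell}\}$. An element of $\Omega$ determines $c$ through its tag, and then determines $(j,k)$ by Lemma~\ref{lem:stars}(b). So the sets $\Omega_{jk}$ are disjoint.

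\paragraph{The weights.}
Consider any hit $(i,j,i',k)$. Write $i=(c,\xi)$ and $i'=(c',\xi')$, with $c=(E,u,v)$ and $c'=(E',u',v')$. Write its difference as $g=(\eta,\tau(c''))\in\Omega$, where $\eta\in\{0,\ldots,b\}^m$, and let $E''$ be the first component of the cell $c''$. The vectors $\xi'+\tau(c')$ and $\xi+\tau(c'')$ are congruent modulo $A+q$, and both lie in $[A+q]^{2m}$. Hence, as integer vectors,
\begin{equation}\label{eq:aux}
\xi-\xi'=\tau(c')-\tau(c'').
\end{equation}
For $\nu=1,2$ put
\[
J_\nu=\|\tau_\nu(c'')\|^2-\|\tau_\nu(c')\|^2+2\langle\tau_\nu(c),\xi_\nu\rangle-2\langle\tau_\nu(c'),\xi'_\nu\rangle .
\]
By \eqref{eq:aux},
\begin{equation}\label{eq:tag}
\tau_\nu(c)=\tau_\nu(c')\quad\Longrightarrow\quad J_\nu=\|\tau_\nu(c'')-\tau_\nu(c)\|^2 .
\end{equation}
Define four integers for every hit:
\begin{align*}
W_1&=|E'|-|E|,\qquad W_2=J_1,\qquad W_4=J_2,\\
W_3&=h(h+1)\Big(\|\eta\|^2-\|\ell(u',k)-u'\|^2-\|\ell(v,j)-v\|^2\Big)\\
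&\qquad+(h+1)\Big(\|u\|^2-\|u'\|^2+\|v'\|^2-\|v\|^2\Big).
\end{align*}
Each is the sum of a function of $(i,j)$, a function of $(i',k)$ and a function of $g$. These functions are integer-valued and bounded by $m^{O(1)}$, because $h,b,q,A\le m^{O(1)}$.

If $i=i'$, then $c=c'=c''$ and $\eta=\eta(c,j,k)$, so all four numbers vanish. We now show that, for any hit, the first nonzero number among $W_1,\ldots,W_4$ is positive, and that $i=i'$ if there is none.

\emph{Step 1.} For $l\in E$, the $l$th coordinate of $\phi(i,j)$ lies in $[hb]$. Adding $\eta_l$ shows that the $l$th coordinate of $\psi(i',k)$ has its residue in $[(h+1)b]$. For $l\notin E'$, that residue is at least $q-hb=(h+1)b$. Hence $E\subset E'$. So $W_1\ge0$, with equality only if $E=E'$.

\emph{Step 2.} Suppose $E=E'$. By \eqref{eq:tag}, $W_2=\|\mathbf 1_{E''}-\mathbf 1_E\|^2$. So $W_2\ge0$, with equality only if $E''=E$.

\emph{Step 3.} Suppose $E=E'=E''$. By the definition of $\Omega$, the restrictions of $\eta$ satisfy $\eta_E\in\mathcal S_{|E|}$ and $\eta_{E^c}\in\mathcal S_{|E^c|}$. Put $z=\ell(u',k)$ and $\tilde z=\ell(v,j)$. The hit gives
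\[
z\equiv u+\eta_E,\qquad \tilde z\equiv v'+\eta_{E^c}\pmod q .
\]
All coordinates on both sides lie in $[(h+1)b]$, so these are equalities. Let
\[
\Phi(x,y)=h^2\|y-\lambda x\|^2=h(h+1)\|y-x\|^2+(h+1)\|x\|^2-h\|y\|^2 .
\]
Since $\|\eta\|^2=\|z-u\|^2+\|\tilde z-v'\|^2$, we obtain
\[
W_3=\big[\Phi(u,z)-\Phi(u',z)\big]+\big[\Phi(v',\tilde z)-\Phi(v,\tilde z)\big].
\]
By Lemma~\ref{lem:stars}(c), the first bracket is positive unless $u=u'$, and the second is positive unless $v=v'$. So $W_3\ge0$, with equality only if $c=c'$.

\emph{Step 4.} Suppose $c=c'$ and $E''=E$. By \eqref{eq:tag}, $W_4\ge0$, with equality only if $c''=c$. In that case \eqref{eq:aux} gives $\xi=\xi'$, and so $i=i'$.

Choose an integer $B=m^{O(1)}$ larger than $|W_1|,\ldots,|W_4|$ for all hits, and set
\[
W=B^3W_1+B^2W_2+BW_3+W_4 .
\]
The sign of $W$ is that of the first nonzero $W_\nu$. Thus $W=0$ if $i=i'$, and $W\ge1$ otherwise. Collecting the terms of $W$ that depend on $(i,j)$, on $(i',k)$ and on $g$ defines $w_1$, $w_2$ and $w_3$. We have obtained a layout of degree $m^{O(1)}$.

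\paragraph{The size.}
We have $|G|/n=(q^m/M)(1+\frac1{2m})^{2m}$ and $q/(2hb)=1+\frac1{2h}$. By \eqref{eq:cells},
\[
\Big(1+\frac1{2h}\Big)^m\le\frac{|G|}n\le64e\Big(1+\frac1{2h}\Big)^m\le64e\cdot e^{m/(2h)} .
\]
The left side is at least $\lambda^{m/2}\ge d$. For the right side, use $p_0\le(h+1)L+1\le3hL$ and $x\le1+x^2/4$ with $x=\sqrt{p_0}/h$:
\[
\frac m{2h}\le\Big(1+\frac1h\Big)L+2+\frac{\sqrt{p_0}}h
\le\Big(1+\frac1h\Big)L+3+\frac{3L}{4h}
\le\Big(1+\frac2h\Big)L+3 .
\]
Hence $nd\le|G|\le Cnd^{1+2/h}$. Moreover, $m=O(h\log d)=O(\log^2d)$. So the degree is $(\log d)^{O(1)}$, and
\[
\log|G|=O(m\log m)=O(h\log d\,\log\log d).
\]
The searches in Lemma~\ref{lem:stars} and the tabulation of the maps, sets and weights take $|G|^{O(1)}$ steps. \qed

\subsection{Proof of Theorem~\ref{thm:global}}
We have $\|X\|_F^2\le d\,\bar\kappa^2\lambda_{\min}(H)$. By Lemma~\ref{lem:stage} and the choice of $t$,
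\[
\|\widehat H-H\|\le\theta\lambda_{\min}(H).
\]
Therefore $(1-\theta)H\preceq\widehat H\preceq(1+\theta)H$, and Lemma~\ref{lem:pcg} gives \eqref{eq:path}. Two applications of the triangle inequality give
\[
\|X(\beta_T-\beta)\|\le\theta^T\|X(\beta_0-\beta)\|+(1+\theta^T)\|X(\hat\beta-\beta)\| .
\]
Taking expectations proves \eqref{eq:global}.

For $h=\lceil\log d\rceil$ we have $d^{2/h}\le e^2$. Theorem~\ref{thm:layout} then gives $|G|=O(nd)$ and $\log|G|=O(\log^2d\,\log\log d)$. If the constant in the hypothesis is large enough, each of $n$, $D$, $d^3$ and the construction time is at most $N$. By Lemma~\ref{lem:stage}, Stage I costs $O(Nd\log|G|)$, as claimed. A PCG iteration uses one product with $X$, one with $X^\top$ and one solve with the factorized $\widehat H$, so it costs $O(Nd)$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}
For any layout of degree zero, Lemma~\ref{lem:stage} gives $\widehat H=H$. Lemma~\ref{lem:pcg} with $\theta=0$ then gives $\beta_1=\hat\beta$. It remains to choose the layouts.

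(i) Apply Theorem~\ref{thm:layout} with $h=\lceil\log d/\log\log d\rceil$. Then $d^{2/h}\le\log^2d$ and $\log|G|=O(\log^2d)$. Lemma~\ref{lem:ops}(a) gives a layout of degree zero in a group $G'$ with
\[
|G'|\le nd(\log d)^{O(1)},\qquad \log|G'|=O(\log^2d).
\]
It is constructed in $d^{O(\log d)}$ steps. Lemma~\ref{lem:stage} now gives the stated cost.

(ii) By Theorem~\ref{thm:layout}, there is an absolute constant $C_1\ge16$ such that every $d_0\ge16$ has an $(n_0,d_0)$-layout in a group $G_0$ with
\[
n_0d_0\le|G_0|\le C_1n_0d_0,\qquad \log|G_0|\le C_1\log^2d_0\,\log\log d_0 .
\]
Fix $d_0=\lceil C_1^{2/\gamma}\rceil$, and let $D_0$ be the degree of this layout. It is constructed in $O_\gamma(1)$ steps. Put
\[
a=\frac{\log|G_0|}{\log d_0}=O\big(\gamma^{-1}\log(2/\gamma)\big),\qquad r=\Big\lceil\frac{\log d}{\log d_0}\Big\rceil .
\]
The $d_0^2$ sets $\Omega_{jk}$ are disjoint and nonempty, so $a\ge2$.

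Apply Lemma~\ref{lem:ops}(b), then Lemma~\ref{lem:ops}(a), and keep only $d$ of the $d_0^r$ column indices. The result is an $(n,d)$-layout of degree zero with $n=n_0^r\le n_0d^a$, in a group $G'$ with
\[
\frac{|G'|}n\le(3rD_0+1)(C_1d_0)^r=O_\gamma\big(d^{1+\gamma/2}\log d\big),\qquad \log|G'|=O_\gamma(\log d).
\]
Here we used $C_1\le d_0^{\gamma/2}$ and $d_0^r\le d_0d$. Tabulating this layout takes $O_\gamma(|G'|\log d)$ steps. If $N\ge d^a$, then $n=O_\gamma(N)$ and $d^3\le Nd$. By Lemma~\ref{lem:stage}, the total cost is
\[
O_\gamma\big(Nd^{1+\gamma/2}\log^2d\big)=O_\gamma(Nd^{1+\gamma}).
\]
This completes the proof. \qed

\end{document}
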